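# Termination of Monadic Multithreaded Programs from All Initial Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thread Definition Language (TDL) describes threads that generate and exchange names. Safety is known to be decidable for *monadic* TDL programs, whose threads and messages hold at most one name. The proof encodes them into monadic MSR$_{NC}$, that is, multiset rewriting with predicates of arity at most one and constraints $x=y$ and $x>y$. We ask whether these two models terminate from *all* their initial configurations, with no fairness assumption.

For monadic MSR$_{NC}$ we show that termination from every configuration is decidable in polynomial time, over the rationals and over the naturals. For monadic TDL programs started with arbitrarily many threads of each initial type, termination is decidable and Ackermann-complete, whether or not threads may compare the ages of names. The same holds for Büchi properties of a single thread. Termination becomes undecidable if one thread type is limited to a single instance, or if threads have two variables. Both algorithms rest on one characterization of infinite runs, obtained by reading a run in the order of its names instead of the order of time.

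## 1 Introduction

German and Sistla (1992) study networks of finite-state processes that synchronize by rendez-vous. They show that, in the absence of a distinguished control process, the infinite behaviours of a process in networks of all sizes can be analysed by linear programming. Delzanno (2006) considers processes with fresh name generation, name mobility and thread creation. His language TDL is Turing powerful, but safety is decidable for its monadic fragment. The proof goes through the rewriting language MSR$_{NC}$, where names are numbers and a single atom $\mathit{fresh}(x)$ hands them out in increasing order.

**The Problem.** An initial configuration of a TDL program may contain any finite number of threads (Delzanno 2006, Definition 3). The encoding, however, fixes one such configuration, and the analysis concerns only safety. Can we decide whether a monadic program terminates however many threads are started? The same question makes sense for the target language: can we decide whether a monadic MSR$_{NC}$ specification terminates from every configuration? The two questions differ, since an arbitrary configuration may contain several atoms $\mathit{fresh}$.

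**Known Obstacles.** One might expect both answers to be negative. Fresh names simulate counters with resets (Rosa-Velardo and de Frutos-Escrig 2011), and termination of lossy counter machines from all configurations is undecidable (Mayr 2003). From a *given* configuration, termination of Petri nets with ordered data is decidable (Lazić et al. 2008), but complete for the class $\mathbf F_{\omega^{\omega^\omega}}$, far beyond Ackermannian time (Haddad et al. 2012). These nets are monadic specifications whose rules order their variables totally.

**Our Contribution.** We show that both answers are positive.

- Termination of a monadic MSR$_{NC}$ specification from every configuration is decidable in polynomial time, over $\mathbb Q$ and over $\mathbb N$ (Theorem 2).
- Termination of a monadic TDL program from all initial configurations is Ackermann-complete. The upper bound still holds if threads may test the order that the encoding puts on names (Theorem 3).
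- The latter problem is undecidable with one control thread, or with two variables per thread (Theorem 4).

In both decidable cases we can also determine which sets of rules are exactly those fired infinitely often in some run. The main step is Theorem 1. It shows that the recurrent part of a run, read from its largest name to its smallest, gives a finite sequence of runs of an ordinary Petri net. Conversely, every suitably balanced sequence of this kind unfolds into an infinite run.

**Plan of the Paper.** Section 2 defines the models. Section 3 characterizes their infinite runs. Section 4 treats MSR$_{NC}$, and Section 5 treats TDL. Section 6 concludes and discusses related work.

## 2 Monadic Specifications and Monadic Threads

**Terminology.** Let $A$ and $P$ be finite sets of nullary and unary predicates. A *monadic specification* is a finite set of rules with pairwise disjoint variables. After identifying variables that are constrained to be equal, a rule $t$ consists of:

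- vectors $a_t,a'_t\in\mathbb N^A$, the nullary atoms consumed and produced;
- finitely many variables, called *roles*, each role $s$ having vectors $u_s,u'_s\in\mathbb N^P$, the unary atoms with argument $s$ consumed and produced;
- constraints $s>s'$, called *links*, with *upper end* $s$ and *lower end* $s'$.

We discard rules whose links form a cycle, since they never fire.

Names range over $\mathbb Q$ or over $\mathbb N$. A *configuration* $M$ has a nullary part in $\mathbb N^A$ and gives each name $d$ a *content* $M(d)\in\mathbb N^P$, which is zero for all but finitely many $d$. To fire $t$, we assign names to its roles so that the links hold, remove the consumed atoms, and then add the produced ones. A nonempty set $R$ of rules is *recurrent* in a run if it is exactly the set of rules fired infinitely often.

We also view the roles as the transitions of a Petri net with places $P$. Thus a word $\sigma$ of roles may be *fireable from* $v\in\mathbb N^P$, and it has an *effect* $\Delta(\sigma)\in\mathbb Z^P$.

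### 2.1 From TDL to Supply Specifications

A TDL program is a finite set of thread definitions. Each is a finite automaton whose transitions perform guarded assignments, generate a name ($x:=\mathit{new}$), create a thread, or send ($e!m$) or receive ($e?m$) in a binary rendez-vous. The channel $e$ is a constant or a variable, and guards use $=$ and $\neq$. The program is *monadic* if each thread has at most one variable and each message at most one name. We optionally allow *age tests* $x>y$, meaning that $x$ was generated after $y$.

Some definitions, possibly all, are declared initial. An *initial configuration* has any finite number of instances of each of them, at their initial locations and with variables set to $\bot$.

**Definition 1.** A *supply specification* is a monadic specification with a set $A_0\subseteq A$ and with some roles declared *new*, such that:

- each rule has at most one new role;
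- a new role $s$ has $u_s=0$ and is not the lower end of a link;
- every other role $s$ has $u_s\ne0$.

Names are natural numbers, and a new role is always assigned the least number not yet generated. An *initial run* starts from any multiset over $A_0$, with no name generated.

A monadic TDL program, with or without age tests, translates into a supply specification of polynomial size. A thread at location $q$ holding a generated name $d$ becomes the atom $q(d)$. Any other thread becomes a nullary atom that records its location and its constant, if it has one. Each move is split into cases according to the constants held by the participants and the order of the generated names they hold. Each case decides all guards and channel comparisons. This is Delzanno's encoding, with constants moved into the predicates and the atom $\mathit{fresh}$ left implicit.

**Example 1.** Consider threads that repeatedly generate a name $x$ and then either send or receive on channel $x$. No two threads ever hold the same generated name, so the program terminates from all initial configurations. Its MSR$_{NC}$ encoding diverges from a configuration with two atoms $\mathit{fresh}$, which can hand the same name to two threads. □

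### 2.2 Available Contents

Fix a supply specification. A *life* is a word fireable from $0$ whose first role is new and whose other roles are not.

Let $S$ be a set of rules. A nullary atom is *$S$-available* if it belongs to $A_0$ or is produced by a rule of $S$. A vector $v\in\mathbb N^P$ is *$S$-available* if $v\le\Delta(\sigma)$ for some life $\sigma$ made of roles of rules in $S$.

Put $S_0=\emptyset$. Let $S_{k+1}$ contain the rules $t$ for which the atoms of $a_t$, and the vectors $u_s$ of the non-new roles of $t$, are $S_k$-available. This sequence increases to a limit $S_*$. We call its rules *usable*, and we write *available* for $S_*$-available. Each step consists of Petri net coverability queries, so $S_*$ is computable in exponential space (Rackoff 1978).

Write $M\sqsubseteq M'$ if the nullary part of $M$ is at most that of $M'$, and some strictly increasing map $h$ on the names of nonzero content in $M$ satisfies $M(d)\le M'(h(d))$. Every firing from $M$ can then be imitated from $M'$, preserving $\sqsubseteq$. Indeed, non-new roles are transported by $h$, and a new name is the largest one on both sides.

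**Lemma 1.**

(a) In an initial run only usable rules fire, and every generated name has an available content.

(b) If the nullary atoms and the nonzero contents of $M$ are available, then $M\sqsubseteq M'$ for some $M'$ reached by an initial run.

*Proof.* Part (a) follows by induction on the run, since the roles assigned to any one name form a life.

For (b), call $M$ *coverable* if such an $M'$ exists. Two initial runs can be executed one after the other from the sum of their initial configurations. Hence, if $M_1$ and $M_2$ are coverable, so is their union with all names of $M_2$ placed above those of $M_1$. It therefore suffices to show that each $S_k$-available atom or content is coverable on its own. This is clear for $k=0$.

Assume it for $k$, and let $t\in S_{k+1}$. Order the roles of $t$ linearly, consistently with the links and with the new role on top. Take the configuration consisting of $a_t$ and of one name of content $u_s$ for each non-new role $s$, in this order. It is coverable, and it enables $t$. So the atoms of $a'_t$ are coverable, and so is $u'_s$ when $s$ is new. For a non-new role $s$ we may replace $u_s$ by any coverable $v\ge u_s$, which shows that $v-u_s+u'_s$ is coverable. Induction on the length of a life now gives the claim for $k+1$. □

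## 3 From Infinite Runs to Diagrams

In a repeating run, some names stay in place, while others are continually replaced by larger or by smaller ones. The next definitions record this in a finite object.

**Definition 2.** A *zone* is a nonempty word $Z$ of roles, of one of three kinds.

- A *static* zone comes with a vector $v$ from which $Z$ is fireable, and satisfies $\Delta(Z)\ge0$.
- A *rising* zone is partitioned into subsequences, called *tracks*, each fireable from $0$.
- A *falling* zone is partitioned into tracks, each fireable from $0$ when read from right to left.

A shuffle of words fireable from $0$ is itself fireable from $0$, so the partition matters only for supply specifications.

**Definition 3.** Let $Z_1,\dots,Z_r$ be zones, with $r\ge0$. A position $i$ of the word $Z_1\cdots Z_r$ is *above* a position $j$ if $i<j$ and they do not lie in the same static zone. The zones and numbers $n_t\in\mathbb N$ form a *diagram* if:

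- **(D1)** every role of every rule $t$ occurs exactly $n_t$ times;
- **(D2)** $\sum_t n_t(a'_t-a_t)\ge0$;
- **(D3)** for every link, there is a bijection from the occurrences of its lower end to those of its upper end that maps each occurrence to one above it.

The *support* of the diagram is $\{t: n_t>0\}$. A diagram is *natural* if no zone is falling and no zone other than $Z_1$ is rising. A *supply diagram* is a natural diagram whose support consists of usable rules, whose tracks are lives, and whose static zones have an available vector $v$ and contain no new role.

If $i$ is above $j$, $i'\le i$ and $j\le j'$, then $i'$ is above $j'$. By (D3), the $k$-th occurrence of the lower end of a link therefore has at least $k$ occurrences of the upper end above it. Hence

$$\text{the $k$-th occurrence of the upper end is above the $k$-th occurrence of the lower end.}\tag{1}$$

**Example 2.** The rule $p(x)\mid q(y)\to p(z)\mid q(y)\ :\ y>z,\ z>x$ has a diagram made of the static zone $y$ followed by the rising zone $zx$. It describes an atom $p$ that climbs forever below a fixed atom $q$. This diagram is not natural, and the rule terminates over $\mathbb N$. □

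**Theorem 1.** Let $R$ be a nonempty set of rules of a monadic specification.

1. $R$ is recurrent in some run over $\mathbb Q$ if and only if it is the support of a diagram.
2. $R$ is recurrent in some run over $\mathbb N$ if and only if it is the support of a natural diagram.
3. For a supply specification, $R$ is recurrent in some initial run if and only if it is the support of a supply diagram.

*Proof.* We treat the three cases together.

**From a run to a diagram.** Discard a prefix of the run so that only rules of $R$ fire. Choose infinitely many instants such that every rule of $R$ fires between consecutive ones. At each instant, view the contents as a word over $\mathbb N^P$ indexed by a finite set of names. In case 1 this set consists of the names of nonzero content. In case 2 it is an initial segment of $\mathbb N$ containing them. In case 3 it consists of the names generated so far.

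Words over $\mathbb N^P$ are well-quasi-ordered by embedding (Higman 1952), and $\mathbb N^A$ is well-quasi-ordered componentwise. We thus find an earlier configuration $M$ and a later one $M'$, with index sets $E$ and $E'$, such that the nullary part has not decreased and some strictly increasing $h:E\to E'$ satisfies

$$M(d)\le M'(h(d))\qquad(d\in E).\tag{2}$$

Let $\rho$ be the part of the run from $M$ to $M'$, and let $n_t$ count the firings of $t$ in $\rho$. Let $X$ consist of $E$, $h(E)$ and all names assigned to roles in $\rho$. For $d\in X$, let $w_d$ list chronologically the roles assigned to $d$ in $\rho$, with roles of the same firing in any order. The word $w_d$ is fireable from $M(d)$ and leads to $M'(d)$.

Extend $h$ to a strictly increasing map $g$ on $X$. In case 1 this is possible because $\mathbb Q$ is dense and unbounded. In the other cases $X\setminus E$ lies above $E$, and we choose $g(d)>d$ there. Call $d$ static, rising or falling according as $g(d)=d$, $g(d)>d$ or $g(d)<d$.

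Cut $X$ into *blocks*: single static names, maximal intervals of rising names, and maximal intervals of falling names. The zone of a block is the concatenation of its words $w_d$ by decreasing $d$, except that in a falling block each $w_d$ is reversed. List the zones by decreasing names and omit the empty ones. Conditions (D1) and (D2) hold by construction. For (D3), match the two ends of a link that come from the same firing.

We check that each zone has the kind of its block. If $d$ is static, then $M(d)\le M'(d)$, either by (2) or because $M(d)=0$. So $w_d$ is a static zone with $v=M(d)$.

If $d\in E$ is rising, every $e\in X$ with $d<e\le h(d)$ satisfies $g(e)>g(d)\ge e$. Hence $h(d)$ lies in the block of $d$. Since $h$ is injective, a rising block is partitioned into chains $d_0<\dots<d_k$ with $d_{j+1}=h(d_j)$ and $d_k\notin E$. We have $M(d_k)=0$, and $M'(d_{j+1})\ge M(d_j)$ by (2). Thus

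$$w_{d_k}w_{d_{k-1}}\cdots w_{d_0}$$

is fireable from $0$, and we take it as a track. Falling blocks are symmetric.

In cases 2 and 3, $h(d)-d$ is nonnegative and nondecreasing on the initial segment $E$. The static names therefore form an initial segment of $E$ and all other names are rising, so the diagram is natural. In case 3, the names of $X\setminus E$ are generated during $\rho$ and those of $E$ are not. So the tracks are lives, and static zones contain no new role. Lemma 1(a) gives the remaining conditions.

**From a diagram to a run.** For $k\le n_t$, let the *event* $(t,k)$ consist of the $k$-th occurrences of the roles of $t$. Fix an order of the events. The run proceeds in rounds $n=0,1,\dots$, and each round fires one rule per event, in this order. We must choose the names.

A static zone $Z$ has names $[Z,c]$ for $1\le c\le|Z|$. A track $\tau$ of any other zone $Z$ has names $[\tau,b]$ for all integers $b\ge-|Z|$. Names of earlier zones are larger than names of later zones. Names increase with $b$ within a rising zone, and decrease with $b$ within a falling zone. In case 3, names with equal $b$ are ordered like the events containing the first positions of their tracks. All remaining ties are broken arbitrarily.

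This order is countable, so it embeds in $\mathbb Q$. For a natural diagram it is finite or isomorphic to $\mathbb N$, and we number the names consecutively from $0$.

Number the positions of each zone $Z$ from $1$ to $|Z|$. The *delay* $\delta(i)$ of position $i$ is $i$ in a rising zone and $|Z|+1-i$ in a falling zone. In case 3 we change the delay of every new role to $0$. In round $n$ we assign:

- to position $i$ of a static zone $Z$, the name $[Z,c]$ with $c+n\equiv i\pmod{|Z|}$;
- to a position $i$ on a track $\tau$, the name $[\tau,n-\delta(i)]$.

The links hold. By (1), the upper end $i$ of a link in an event is above its lower end $j$. If they lie in different zones, then $i$ gets the larger name. In a common rising zone we have $\delta(i)<\delta(j)$, because a lower end is never new. In a common falling zone we have $\delta(i)>\delta(j)$. In both cases $i$ again gets the larger name.

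It remains to give a starting configuration $M$ from which all these firings are enabled.

- The name $[\tau,b]$ plays position $i$ in round $b+\delta(i)$, and delays increase strictly along the firing order of $\tau$. We give it the effect of the prefix formed by the positions with $b+\delta(i)<0$. It then plays the rest of the track, at most one role per round.
- The name $[Z,c]$ plays positions $c,c+1,\dots$ cyclically, one per round. We give it $v$ plus the effect of the first $c-1$ positions. This suffices because $\Delta(Z)\ge0$.
- The nullary part is $\sum_t n_ta_t$. It suffices for one round and is restored by (D2).

Names with $b\ge0$ start empty, so $M$ is finite. This proves cases 1 and 2.

In case 3, regard the static names and those with $b<0$ as already generated. Round $n$ generates exactly the names $[\tau,n]$, in increasing order, as Definition 1 requires. The nullary atoms of $M$ are available because all rules involved are usable. Its nonzero contents are available too: each is the effect of a nonempty prefix of a life of usable rules, or results from an available vector by firing non-new roles of usable rules. By Lemma 1(b), an initial run reaches some $M'\sqsupseteq M$, and from $M'$ we imitate the run just built. □

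## 4 Termination of Monadic MSR$_{NC}$

A diagram involves two levels of Petri net runs, one inside each zone and one across zones. Both can be made to start and end at the zero marking, so both are invariant under scaling. We exploit this with the method of Fraca and Haddad (2015) for continuous Petri nets, in a form that can be applied to its own output.

### 4.1 Cones and Circuits

**Definition 4.** Let $T$ be a finite set, $B$ a rational matrix, and $\varphi$ a monotone map on the subsets of $T$ with $\varphi(U)\subseteq U$. The *cone presented by* $(B,\varphi)$ is

$$C=\{z\in\mathbb Q_{\ge0}^T : Bz=0,\ \varphi(\operatorname{supp}z)=\operatorname{supp}z\}.$$

Fixed points of $\varphi$ are closed under union, so $C$ is closed under sums and positive multiples. Every $U\subseteq T$ thus contains a largest support of a member of $C$, which we denote by $\max_C(U)$.

To compute it, alternate two operations until $U$ is stable. The first replaces $U$ by $\varphi(U)$. The second replaces $U$ by the largest support inside $U$ of a nonnegative solution of $Bz=0$, found by linear programming. Neither removes an element of $\max_C(U)$, and a stable set is the support of a member of $C$. This takes polynomial time and $O(|T|)$ evaluations of $\varphi$. Presentations are clearly closed under products and under adding homogeneous linear equations.

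Now let $T$ be the set of transitions of a Petri net, with linear maps $\mathrm{pre}$ and $\mathrm{post}$. Firing a vector $z$ subtracts $\mathrm{pre}(z)$, which must leave a nonnegative rational marking, and then adds $\mathrm{post}(z)$. A *circuit over $C$* is a sequence of members of $C$ that can be fired from $0$ to $0$. Let $\mathrm{Circ}(C)$ be the set of sums of circuits.

For $U\subseteq T$, put $U_0=\emptyset$ and

$$U_{k+1}=\max\nolimits_C\{x\in U:\text{ every input place of $x$ is an output place of }U_k\}.$$

This sequence increases to a limit $\mathrm{fw}(U)$. Define $\mathrm{bw}(U)$ in the same way with all arcs reversed. Both maps are monotone.

**Lemma 2.** $\mathrm{Circ}(C)$ is presented by the equations $Bz=0$ and $\mathrm{pre}(z)=\mathrm{post}(z)$, and the map $U\mapsto\mathrm{fw}(U)\cap\mathrm{bw}(U)$.

*Proof.* Let $z$ be the sum of a circuit $z_1,z_2,\dots$, and let $U=\operatorname{supp}z$. The equations hold. Induction gives $\operatorname{supp}z_k\subseteq U_k$, so $\mathrm{fw}(U)=U$. Symmetrically, $\mathrm{bw}(U)=U$.

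Conversely, let $z\ge0$ satisfy the equations, and suppose that $\mathrm{fw}(U)=\mathrm{bw}(U)=U$ for $U=\operatorname{supp}z$. Then $\varphi(U)=U$. Since $\mathrm{pre}(z)=\mathrm{post}(z)$, the input places and the output places of $U$ form the same set $Y$.

Choose $K\ge1$ with $U_K=U$, and $y_k\in C$ with support $U_k$. For small rational $\varepsilon>0$, the sequence $\varepsilon y_1,\varepsilon^2y_2,\dots,\varepsilon^Ky_K$ is fireable from $0$. Indeed, $y_1$ consumes nothing, and $y_{k+1}$ consumes only from places on which $y_k$ produces. The sequence ends in a marking $m$ that is positive on $Y$. Symmetrically, a sequence of small members of $C$ supported in $U$ leads to $0$ from a marking $m'$ that is positive on $Y$.

Let $r$ be $z$ minus the sum of both sequences. For small $\varepsilon$ it is nonnegative with support $U$, and $Br=0$. So $r/n\in C$ for all $n\ge1$. The effect of $r$ is $m'-m$, and the markings on the segment from $m$ to $m'$ are bounded away from zero on $Y$. For large $n$ we can therefore go from $m$ to $m'$ by firing $r/n$ exactly $n$ times. This completes a circuit with sum $z$. □

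When $C=\mathbb Q_{\ge0}^T$, clearing denominators turns a circuit into an ordinary firing sequence from $0$ to $0$. The reason is that an enabled integer vector can be fired one transition at a time.

### 4.2 The Algorithm

**Theorem 2.** For monadic specifications over $\mathbb Q$, and likewise over $\mathbb N$, the following are decidable in polynomial time: whether all runs from all configurations are finite, and whether a given set of rules is recurrent in some run.

*Proof.* Let $T$ consist of the roles, a symbol $\mathit{drop}_p$ for each $p\in P$, and symbols $\mathit{in}_\ell$ and $\mathit{out}_\ell$ for each link $\ell$.

**Single zones.** The net $N^\uparrow$ has transitions $T$, and its places are $P$ and the links. A role $s$ consumes $u_s$ and one token from each link of which it is the lower end. It produces $u'_s$ and one token on each link of which it is the upper end. The transition $\mathit{drop}_p$ consumes $p$, the transition $\mathit{in}_\ell$ produces $\ell$, and $\mathit{out}_\ell$ consumes $\ell$. The net $N^\downarrow$ is obtained by reversing the arcs incident to $P$.

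Let $C^\uparrow$ and $C^\downarrow$ be $\mathrm{Circ}(\mathbb Q_{\ge0}^T)$ for these two nets. Let $C^0\subseteq\mathbb Q^T_{\ge0}$ be given by

$$\sum_s z(s)\,\Delta(s)(p)=z(\mathit{drop}_p),\qquad z(\mathit{in}_\ell)=z(\text{lower end of }\ell),\qquad z(\mathit{out}_\ell)=z(\text{upper end of }\ell).$$

**Sequences of zones.** The *outer net* has the links as places and three copies of $T$ as transitions. In each copy, $\mathit{in}_\ell$ consumes $\ell$ and $\mathit{out}_\ell$ produces $\ell$. There are no other arcs. Let $D$ be the set of pairs $(z,n)$ such that

$$z\in\mathrm{Circ}(C^\uparrow\times C^\downarrow\times C^0),$$

the vector $n$ is nonnegative, rational and satisfies (D2), and the three coordinates of $z$ for each role of $t$ add up to $n_t$. We claim that the supports of diagrams are exactly the sets $\operatorname{supp}n$ with $(z,n)\in D$.

Take a diagram and fix the bijections of (D3). Give a zone one $\mathit{in}_\ell$ for each lower end of $\ell$ in it that is matched in an earlier zone. Give it one $\mathit{out}_\ell$ for each upper end matched in a later zone.

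For a rising zone, fire these $\mathit{in}$ transitions, then the zone, then these $\mathit{out}$ transitions, and finally drop the remaining content. This is a circuit of $N^\uparrow$. For a falling zone $Z$, first create $\Delta(Z)$ with the reversed drops, and then fire the $\mathit{in}$ transitions, the zone and the $\mathit{out}$ transitions in $N^\downarrow$. A static zone has no internal match, so it gives a member of $C^0$. The resulting vectors, in the order of the zones, form a circuit of the outer net.

Conversely, take $(z,n)\in D$ and an outer circuit with sum $z$. Split each of its vectors into its three components, fired one after the other. Choose an inner circuit for each component in $C^\uparrow$ or $C^\downarrow$, and multiply everything by a common denominator. The inner circuits become ordinary firing sequences. Erasing all symbols other than roles leaves rising and falling zones. A component in $C^0$, listed in any order, is a static zone for a large enough $v$. We omit empty words.

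Conditions (D1) and (D2) hold. For (D3), trace each link token consumed by a lower end back, through the $\mathit{in}$ and $\mathit{out}$ transitions, to the upper end that produced it. A zone takes its tokens from the outer net before returning any. So this upper end lies in an earlier zone, or earlier in the same non-static zone. The resulting map is injective, and hence bijective by (D1). This proves the claim.

**Natural diagrams.** Over $\mathbb N$ we give the outer net one copy of $T$ and, for each link $\ell$, a transition $\mathit{src}_\ell$ that only produces $\ell$. We replace $z$ by a pair

$$y\in C^\uparrow,\qquad z\in\mathrm{Circ}(C^0\times\mathbb Q_{\ge0}^{\text{links}}),$$

subject to $y(\mathit{in}_\ell)=0$ and $y(\mathit{out}_\ell)=z(\mathit{src}_\ell)$. The transitions $\mathit{src}_\ell$ can be moved to the beginning of a circuit, where they stand for the rising zone given by $y$. The argument above then yields exactly the supports of natural diagrams.

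**Complexity.** With slack variables for (D2), Lemma 2 gives a presentation of $D$ with polynomially many equations. The operator $\mathrm{Circ}$ is nested only twice, so $\max_D$ is computable in polynomial time. By Theorem 1, all runs are finite if and only if the largest support of $D$ contains no coordinate $n_t$. A nonempty set $R$ is recurrent in some run if and only if, after imposing $n_t=0$ for $t\notin R$, the largest support contains every $n_t$ with $t\in R$. □

## 5 Termination of TDL Programs

In a supply diagram every track has exactly one new role. Tracks can therefore be duplicated but not merged, and each must be simulated with integer counters.

Let $\mathbf F_\omega$ be the class of problems solvable in Ackermannian time, with primitive recursive reductions (Schmitz 2016). We use two results on vector addition systems with states (VASS).

- Reachability is $\mathbf F_\omega$-hard (Czerwiński and Orlikowski 2021; Leroux 2021). As usual, we may assume unit updates and zero initial and final counters.
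- Reachability is in $\mathbf F_\omega$ even if transitions may test that all counters of one fixed set are zero. This is a special case of Corollary VI.5 of Guttenberg et al. (2025). Decidability is due to Reinhardt (2008).

### 5.1 Shuffling Lives

Such a machine can simulate lives one after the other, but a rising zone interleaves unboundedly many of them. We first show that the interleaving need not be constructed.

Say that a role *opens* the links of which it is the upper end, and *closes* those of which it is the lower end. Let $F$ be a finite list of lives, and let $\lambda(\ell)$ be the number of openings of $\ell$ in $F$ minus the number of closings. A shuffle of $F$ is *proper* if none of its prefixes closes a link more often than it opens it.

Call $F$ *ranked* if $\lambda\ge0$ and there are linear orders $<_1$ and $<_2$ on the links such that:

- **(F)** each link $\ell$ closed in $F$ is opened at some position of a life, such that this position and the earlier ones of that life close only links $<_1\ell$;
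- **(B)** each link $\ell$ opened in $F$ with $\lambda(\ell)=0$ is closed at some position of a life, such that this position and the later ones of that life open only links $<_2\ell$.

**Lemma 3.** If $F$ has a proper shuffle, then it is ranked. If $F$ is ranked, then for some $k\ge1$ the list made of $k$ copies of $F$ has a proper shuffle.

*Proof.* Take a proper shuffle. Clearly $\lambda\ge0$. Let $<_1$ order the links by their first opening. The first opening of $\ell$ witnesses (F), since any link closed there or earlier was opened strictly before. Let $<_2$ list first the links with $\lambda>0$, and then the others by decreasing position of their last closing. The last closing of $\ell$ witnesses (B), since any link opened there or later either has $\lambda>0$ or is closed strictly afterwards. Ties and unused links are ordered arbitrarily.

Conversely, let $F$ be ranked. Build a net with one transition for each position in $F$. Its places are the links, which are consumed and produced as in $N^\uparrow$, and one place leading from each position to the next one in its life. For each $\ell$ with $\lambda(\ell)>0$, add a transition $\mathit{out}_\ell$ consuming $\ell$. Let $z$ be $1$ on the positions and $\lambda(\ell)$ on $\mathit{out}_\ell$. This vector has effect zero and full support.

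We apply Lemma 2 with $C$ the whole nonnegative orthant. By (F) and induction along $<_1$, every link closed in $F$ becomes an output place in the computation of $\mathrm{fw}$. Hence $\mathrm{fw}$ contains all positions, and then all transitions $\mathit{out}_\ell$. The computation of $\mathrm{bw}$ takes in the transitions $\mathit{out}_\ell$ at once, and so reaches all links with $\lambda>0$. By (B) and induction along $<_2$ it reaches all other opened links, and then all positions.

We obtain an ordinary firing sequence from $0$ to $0$ with occurrence vector $kz$, for some $k\ge1$. Following the tokens between consecutive positions splits it into $k$ copies of each life. Erasing the transitions $\mathit{out}_\ell$ leaves a proper shuffle. □

### 5.2 Decidability and Complexity

**Theorem 3.** Termination of monadic TDL programs from all initial configurations is $\mathbf F_\omega$-complete. The upper bound allows age tests and thread creation, and the lower bound uses neither. More generally, one can decide in $\mathbf F_\omega$ whether a given set of rules is recurrent in some initial run of a supply specification.

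*Proof.*

**Upper bound.** Let $R$ be a nonempty set of usable rules. We build a VASS with zero tests that looks for a supply diagram with support $R$. Its *local* counters are two vectors $y,y'\in\mathbb N^P$ and a buffer $\beta_\ell$ for each link. Only the local counters are tested for zero, and always all together. The other counters include one for each role, and counters $\mathit{open}_\ell$ and $\mathit{close}_\ell$. The machine starts with all counters zero, runs through three phases, and accepts with all counters zero.

1. *The rising zone.* The machine guesses $<_1$ and $<_2$. Any number of times, it simulates in $y$ a life made of roles of $R$, then empties $y$ and performs the zero test. Meanwhile it counts roles, openings and closings. Its finite control records which links have been opened, which have been closed, and which have a witness for (F) or for (B). These are regular properties of the individual lives.

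   It then decrements $\mathit{open}_\ell$ and $\mathit{close}_\ell$ together, and never touches $\mathit{close}_\ell$ again. In an accepting run we thus have $\mathit{open}_\ell=\lambda(\ell)\ge0$ at this point. It checks that every closed link has a witness for (F), and that every opened link has a witness for (B) or satisfies $\mathit{open}_\ell>0$.

2. *The static zones.* The machine repeats the following any number of times. It simulates a life of usable rules in both $y$ and $y'$, without counting anything. It then fires on $y$ a nonempty word $Z$ of non-new roles of $R$, counting the roles. Each closing of $\ell$ decrements $\mathit{open}_\ell$, and each opening increments $\beta_\ell$.

   Afterwards it transfers $\beta_\ell$ to $\mathit{open}_\ell$, decrements $y$ and $y'$ together, decrements $y$ alone, and performs the zero test. The test can be passed exactly when $\Delta(Z)\ge0$.

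3. *The balance.* For each $t\in R$, the machine repeats the following at least once: it decrements the counters of all roles of $t$, and adds $a_t$ and $a'_t$ to two further vectors of counters. Finally it decrements these two vectors together, and the second one alone. Reaching zero enforces (D1) and (D2).

A supply diagram with support $R$ gives an accepting run. By (D3) its rising zone, if it has one, is a proper shuffle of its tracks, which are therefore ranked by Lemma 3. Also by (D3), the closings in each static zone are matched by openings in earlier zones.

Conversely, an accepting run gives a ranked list $F$ and a sequence of static zones. Take $k$ from Lemma 3. Use a proper shuffle of $k$ copies of $F$ as the rising zone, unless $F$ is empty, and replace each static zone $Z$ by $Z^k$. All counts are multiplied by $k$, so (D1) and (D2) hold. Every closing can be matched with a so far unmatched opening above it. In the rising zone this follows from properness, and in the static zones from the nonnegativity of $\mathit{open}_\ell$. We have obtained a supply diagram with support $R$.

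The machine is constructed in elementary time, so Theorem 1 places recurrence of $R$ in $\mathbf F_\omega$. For termination we try all sets $R$.

**Lower bound.** Take a VASS with initial state $q_0$ and final state $q_1$. Add a counter $f$ that is incremented after every original transition. Add also a state $q_2$, entered from $q_1$, in which $f$ can be decremented and nothing else can happen. Then $(q_2,0)$ is reachable from $(q_0,0)$ if and only if $(q_1,0)$ was. Moreover, every run with bounded counters is now finite.

The program has two thread definitions, both initial. The thread $\mathit{Manager}$ has a variable $x$ and the rules

$$\mathit{start}\to q_0\ [x:=\mathit{new}],\qquad q_2\to\mathit{start}.$$

It also copies the transitions of the VASS, writing an increment of counter $c$ as $\mathit{inc}_c!\langle x\rangle$ and a decrement as $\mathit{dec}_c!\langle x\rangle$. The thread $\mathit{Worker}$ has a variable $y$ and, for each counter $c$, the rules

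$$\mathit{idle}\xrightarrow{\mathit{inc}_c?\langle z\rangle}\mathit{busy}_c\ [y:=z],\qquad \mathit{busy}_c\xrightarrow{\mathit{dec}_c?\langle z\rangle}\mathit{idle}\ [y=z].$$

The initial locations are $\mathit{start}$ and $\mathit{idle}$.

A *session* of a manager lasts from a name generation to the next visit to $\mathit{start}$. It follows a run of the VASS from $(q_0,0)$, where the value of $c$ is the number of workers at $\mathit{busy}_c$ holding the name of the session. There are finitely many workers, so every session is finite. A session that ends with a nonzero counter blocks a worker forever.

In an infinite run some manager completes infinitely many sessions. One of them blocks no worker, so it reaches $(q_2,0)$. Conversely, if $(q_2,0)$ is reachable, then one manager with enough workers can repeat the corresponding session forever. □

**Corollary 1.** The following problem is $\mathbf F_\omega$-complete. Given a monadic TDL program, with or without age tests, and a Büchi automaton over its rules, does some thread execute an accepted infinite sequence in some run from an initial configuration?

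*Proof.* Add to the supply specification marked copies of the locations, which also carry a state of the automaton and update it at each move. Initial threads may be marked. A created thread may be marked at birth by consuming a nullary atom that belongs to $A_0$ and is never produced. Every run then has finitely many marked threads. So the answer is positive if and only if, in some initial run, a rule that takes a marked thread to an accepting state fires infinitely often. Theorem 3 decides this. For hardness, use the program above with an automaton that accepts all sequences. □

### 5.3 Limits of Decidability

The next proof adapts the argument of Mayr (2003), and implements resets by fresh names as Rosa-Velardo and de Frutos-Escrig (2011) do.

**Theorem 4.** Even without age tests and thread creation, termination from all initial configurations is undecidable:

(a) for monadic TDL programs, if one given thread definition may have at most one instance;

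(b) for TDL programs with at most two variables per thread and two names per message.

*Proof.* (a) Take a deterministic two counter machine, and add a third counter $f$ that is incremented at every instruction. The unique thread $\mathit{Control}$ first recruits one $\mathit{Keeper}$ thread for each counter. On request, the keeper of $c$ increments or decrements $c$ as a manager does, or resets $c$ by executing $x:=\mathit{new}$, and then acknowledges. Workers are as before.

$\mathit{Control}$ then performs *passes*. In a pass it resets all three counters and simulates the machine from its initial state. At a test it either decrements the counter, or resets it and takes the zero branch. When the machine halts, $\mathit{Control}$ decrements counters at will and begins the next pass.

If the machine halts, enough workers allow an infinite run. Conversely, every pass is finite because of $f$, and each reset of a nonzero counter blocks a worker forever. An infinite run therefore contains a complete pass with no such reset, and this pass is a correct halting computation.

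(b) Allow any number of control threads. Each one first generates a team name, and recruits three keepers and any number of workers. These store the team name permanently in their second variable. Every later message carries the team name, and the receiver compares it with its own. A run then consists of finitely many independent teams, each behaving as in (a). □

## 6 Conclusions and Related Work

Quantifying over all configurations makes termination of monadic MSR$_{NC}$ polynomial. For monadic TDL with arbitrarily many initial threads, the problem has the complexity of Petri net reachability, and a single control thread makes it undecidable. Our results cover conditions on the set of recurrent rules and on the behaviour of one thread. They do not cover fairness towards every individual thread, which we leave open.

**Related Work.** For Petri nets without data, termination from all markings is a classical linear programming problem (Memmi and Roucairol 1980). Over $\mathbb N$, the multiset ordering of Dershowitz and Manna (1979) gives a sufficient condition for termination of the rules considered here, whereas Theorem 2 gives an exact one. Monotonicity constraint systems (Ben-Amram 2010) also have order constraints and decidable termination, but their states hold a fixed number of values. We know of no earlier decision procedure for termination from all configurations of nets with ordered data, or for parameterized termination of monadic TDL.

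The idea of running several copies of a process at different phases of a cycle goes back to German and Sistla (1992). Corollary 1 extends the decidability of their problem without a control process to threads that generate, store and exchange names. Aminof et al. (2015) extend it in another direction, to discrete clocks. Abdulla et al. (2026) study parameterized safety for machines with fresh values and shared registers, where the registers make it possible to elect a leader.

Scanning ordered values while counting unmatched ends of constraints is due to Hofman and Lasota (2018), who use it for linear equations with ordered data. A diagram with only static zones is essentially a solution of such a system. These do not capture divergence: the rule $p(x)\to p(y):x>y$ diverges over $\mathbb Q$ and has no such diagram with nonempty support.

For the full orthant, Lemma 2 is the theorem of Fraca and Haddad (2015) with zero source and target, and our proof follows theirs. Blondin et al. (2026) show that *continuous* reachability between given markings of a net with rational data is decidable in polynomial time. Theorem 2 concerns infinite runs of the ordinary discrete semantics, and fractional firings enter only after Theorem 1 has removed the data.
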